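# Globally Optimal Model Predictive Control of Analytic Systems in O(log log 1/ε) Operations per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-correction methods for Model Predictive Control (MPC) reach accuracy $\varepsilon$ in about $\log_2\log_2(1/\varepsilon)$ Newton steps per sample, provided that the solution is regular, the state moves slowly, and a local solution is acceptable. We show that real analyticity can replace all three conditions. For every fixed MPC problem with analytic dynamics, costs and constraints on a compact domain, there is a controller that uses $O(\log\log(1/\varepsilon))$ arithmetic operations and model evaluations per sample, and a constant number of $O(\log(1/\varepsilon))$-bit words. At every feasible state it returns, to within $\varepsilon$, a global minimizer for a state within $\varepsilon$ of the measured one. Outside a set of volume $O(\varepsilon)$ the two states coincide. The order of the operation count is optimal, and the result fails for $C^\infty$ data. Given an interior equilibrium with stabilizable linearization and a quadratic lower bound on the stage cost, the infinite horizon problem is solved in the same sense with $O(\log(1/\varepsilon))$ operations on each sublevel set of its value function. These are existence results: the constants depend on the problem and are not estimated.

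## I. Introduction

Model Predictive Control (MPC) chooses each input by solving an optimal control problem that depends on the measured state [2]. For a nonlinear plant this problem is generally nonconvex. The standard stability theory refers to its global minimizer, while the time available between samples usually allows only a few steps of a local method. We ask how much on-line computation the global minimizer requires as the desired accuracy grows.

Real-time methods save work by reusing the previous solution [3], [4]. Paternain, Morari and Ribeiro [1] quantified the saving for problems without inequality constraints. Suppose that the Hessian of the Lagrangian is uniformly invertible along a branch of stationary points, and that the state moves by less than an explicit threshold per sample. Then a tangent prediction stays in the quadratic convergence region, and accuracy $\varepsilon$ costs about $\log_2\log_2(1/\varepsilon)$ Newton corrections. Related analyses treat inequality constraints and the coupling between plant and optimizer, under strong regularity or similar conditions [5]–[7]. Zanelli, Tran-Dinh and Diehl [6] point out that the usual stability argument also requires assuming that the tracked branch is globally optimal. Global guarantees are available under further structure, such as a Jacobian that is uniformly regular everywhere [8] or hidden convexity [9]. Without such structure the global minimizer can jump or degenerate, and Newton's method can lose its quadratic rate [10].

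A second approach moves work off line. For linear-quadratic problems with polyhedral constraints, a finite piecewise affine law is exact [11]. Approximate explicit laws for nonlinear problems use tables that grow with the accuracy [12]. For polynomial data, algebraic elimination reduces the on-line task to root finding [13], and an operation count of order $\log\log(1/\varepsilon)$ is known from Renegar's work [14], [15]. This does not cover transcendental models, such as the friction law and the reactor of [1]. Approximating an analytic function by a polynomial on a fixed domain generally takes degree of order $\log(1/\varepsilon)$, which is already exponentially above the Newton count. Fast methods exist for clusters of zeros of a univariate analytic function [16], but we know of no corresponding result for general parametric analytic programs.

Here we show that the rate of [1] is attainable for the global minimizer of every analytic MPC problem on a compact domain. We assume no constraint qualification, second order condition, uniqueness, or bound on the motion of the state. The argument has three parts. (i) Functions whose accuracy can be squared at constant cost are closed under the operations used to resolve singularities (Proposition 1). (ii) A theorem of Nowak [18] and of Rolin and Servi [19] then expresses the optimal law by a finite formula in such functions. (iii) This formula can be evaluated reliably in finite precision, in spite of its discontinuities (Propositions 2 and 3). The result is Theorem 2. Formulas built from arbitrary analytic functions are classical [17], but they give no fast way to evaluate their building blocks. Part (i) supplies it. Doubling the working precision at each step is a standard device in multiple-precision computation [23].

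Section IV also treats the ordinary Newton corrector (Corollary 1) and the infinite horizon (Theorem 3). Section V proves input to state stability under the usual terminal conditions where the value function is continuous. Section VI shows that the order $\log\log(1/\varepsilon)$ cannot be lowered and that analyticity cannot be weakened to $C^\infty$ smoothness.

As in explicit MPC, the controller is built for one problem. We prove that it exists, but we give no procedure for synthesizing it and no bound on its size. Since the class contains nonconvex quadratic programming, polynomial dependence on the dimensions is not to be expected.

## II. Model Predictive Control

Consider the system

$$x(k+1)=f(x(k),u(k))+d(k), \tag{1}$$

with state $x\in\mathbb R^n$, input $u\in\mathbb R^p$ and disturbance $d$. Given compact boxes $\mathcal B_x,\mathcal B_u,\mathcal B_f$, define

$$\mathcal Z=\{(x,u)\in\mathcal B_x\times\mathcal B_u: g(x,u)\le0\},\qquad \mathcal X_f=\{x\in\mathcal B_f: g_H(x)\le 0\},$$

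where $g$ and $g_H$ may be vector valued. A plan $s=(\bar x_1,\dots,\bar x_{H+1},\bar u_1,\dots,\bar u_H)$ is *admissible* if $\bar x_{H+1}\in\mathcal X_f$ and

$$\bar x_{i+1}=f(\bar x_i,\bar u_i),\qquad(\bar x_i,\bar u_i)\in\mathcal Z,\qquad i=1,\dots,H.$$

Let $\mathcal F$ be the set of admissible plans and $\mathcal X$ the set of their initial states. The problem at $x\in\mathcal X$ is

$$V(x)=\min_{s\in\mathcal F,\ \bar x_1=x}J(s),\qquad J(s)=\sum_{i=1}^H\ell(\bar x_i,\bar u_i)+\ell_H(\bar x_{H+1}). \tag{2}$$

We write $\mathcal S(x)$ for its set of global minimizers. The scalar components of $f,\ell,\ell_H,g,g_H$ are the *model functions*.

**Assumption 1.** The functions $f,\ell,g$ are real analytic on a neighborhood of $\mathcal B_x\times\mathcal B_u$, and $\ell_H,g_H$ are real analytic on a neighborhood of $\mathcal B_f$.

The set $\mathcal F$ is then compact, so the minimum is attained. Both $\mathcal S$ and $V$ may be discontinuous, and a controller that reads finitely many digits of $x$ cannot always tell on which side of a jump it lies. We therefore allow a backward error.

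**Definition 1.** A vector $\hat s$ is an *$\varepsilon$-solution* at $x\in\mathcal X$ if there are $x'\in\mathcal X$ and $s'\in\mathcal S(x')$ with

$$\|x'-x\|\le\varepsilon,\qquad\|\hat s-s'\|\le\varepsilon,\qquad V(x')\le V(x).$$

As $\varepsilon\to0$, such a plan violates the constraints by $O(\varepsilon)$ and costs at most $V(x)+O(\varepsilon)$.

We next fix how computation is counted. A *program* is a finite list of instructions, possibly with branches and loops. It acts on finitely many real registers and contains finitely many real constants. An *operation* reads an input or a constant, copies or compares registers, performs one of $+,-,\times,\div$, or evaluates a model function at a real point.

A program runs *with tolerance $\tau$* under the following rules.

- Copies and comparisons are exact.
- Any other operation whose result is defined and has modulus at most $1/\tau$ returns that result with an arbitrary error of at most $\tau$. There is no error if the result is a power of two not smaller than $\tau$.
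- An undefined or overflowing operation returns an arbitrary value.

A guarantee at tolerance $\tau$ thus covers both exact arithmetic and binary fixed point arithmetic with $O(\log(1/\tau))$ bits per word, including the stored constants. Throughout, $\varepsilon\le1/4$ is a power of two. The letter $C$ denotes constants that depend on the problem but not on $x$ or $\varepsilon$.

## III. Prediction-Correction with Stored Seeds

Let $\mathcal L(x,z)$ be the Lagrangian of (2) with only the equality constraints, where $z$ collects the plan and the multipliers. The correction used in [1] is

$$z^+=z-\nabla^2_{zz}\mathcal L(x,z)^{-1}\nabla_z\mathcal L(x,z). \tag{3}$$

A scalar example shows how this step fails and how it can be repaired. Minimize $(h(u)-x)^2$ for $u$ and $x$ near zero, where $h$ is analytic and $h(0)=h'(0)=0<h''(0)$. Two minimizers merge at $x=0$, where Newton's method converges only linearly. Now write $h(u)=u^2\psi(u)$ and $\phi(u)=u\sqrt{\psi(u)}$. Then $\phi'(0)>0$, and

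$$u^\star(x)=\phi^{-1}\big(\sqrt{\max(x,0)}\big)$$

is a minimizer. The singularity is confined to a square root, and $\phi$ can be inverted by Newton's method from a fixed seed. To obtain a formula of this kind for every problem (2), we isolate the property of (3) that matters.

**Definition 2.** An analytic map $w$ is *correctable at $y_0$* if there are a neighborhood $U$ of $y_0$, constants $\delta_0,b>0$, and a loop-free program $R$ with the following property. For every $y\in U$ and every power of two $\delta\le\delta_0$, when $R$ runs with tolerance $\delta^b$,

$$\|\hat w-w(y)\|\le\delta\quad\Longrightarrow\quad\|R(y,\hat w,\delta)-w(y)\|\le\delta^2. \tag{4}$$

A function on an open set belongs to the class $\mathcal Q$ if, near each point, it is a component of a map that is correctable at that point.

The other components of $w$ are auxiliary unknowns, like the multipliers in (3).

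Let $\phi\in\mathcal Q$ be defined near a compact box. By compactness the box splits into finitely many grid cells, each with its own map $w$, corrector $R$, power of two $\delta_0\le1/2$ and constant seed $w^0$. These can be chosen so that, on a neighborhood of the closed cell, $\phi$ is a component of $w$, (4) holds, and $\|w-w^0\|\le\delta_0/2$.

> **Algorithm 1.** One prediction-correction run for $\phi$
>
> *Input:* a point $y$ and an accuracy $\eta\le1/4$.
> 1. Find the cell nearest to $y$.
> 2. *Prediction:* set $\hat w\leftarrow w^0$ and $\delta\leftarrow\delta_0$.
> 3. *Correction:* while $\delta>\eta$, set $\hat w\leftarrow R(y,\hat w,\delta)$ and $\delta\leftarrow\delta^2$.
> 4. Return the component of $\hat w$ that corresponds to $\phi$.

For $y$ in a fixed neighborhood of the box, this run returns $\phi(y)$ within $\eta$. It uses at most $\lceil\log_2\log_2(1/\eta)\rceil$ corrections, and tolerance $\eta^C$ suffices.

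**Proposition 1.** *The class $\mathcal Q$ has the following properties.*

*(a) It contains the polynomials, the model functions, and $t\mapsto1/t$ on $t\ne0$.*

*(b) It is closed under composition.*

*(c) It is closed under partial differentiation.*

*(d) If $\phi\in\mathcal Q$ vanishes on $\{y_i=c\}$, then $\phi=(y_i-c)\psi$ with $\psi\in\mathcal Q$.*

*(e) If a map with components in $\mathcal Q$ has an invertible Jacobian at a point, then its local inverse has components in $\mathcal Q$.*

*Proof.* See Appendix B. ∎

Property (d) is where Definition 2 goes beyond Newton's method: the equation $(y_i-c)\psi=\phi$ is singular on $\{y_i=c\}$, yet the accuracy of $\psi$ can still be squared at constant cost.

To use these properties we need some terminology. A *restricted $\mathcal Q$-function* vanishes outside a cube $[-1,1]^q$ and agrees on the cube with a function in $\mathcal Q$ defined on a neighborhood of it. A set or map is *definable* if it is described by a finite formula made of real constants, arithmetic, inequalities, restricted $\mathcal Q$-functions, Boolean connectives and quantifiers over real variables. A *term* is a function built from variables and constants by finitely many sums, products, restricted $\mathcal Q$-functions, reciprocals and roots $t^{1/m}$. We set $1/0=0$, and $t^{1/m}=0$ for $t\le0$.

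**Theorem 1** (Nowak [18]; Rolin and Servi [19]). *Let $\mathcal Q$ be any family of sheaves of local $\mathbb R$-algebras of smooth functions on the spaces $\mathbb R^q$. Suppose that it contains the polynomials, satisfies (b)–(e), and is quasianalytic, meaning that a germ with zero Taylor series is zero. Then every definable set is a finite Boolean combination of sets $\{t>0\}$, with $t$ a term. Every definable function is given by a term on each set of some finite definable partition of its domain.*

Our class meets these hypotheses. Membership is a local condition, (a) and (b) make its germs local algebras, and its members are analytic. Moreover, the indicator of $\{t>0\}$ is the term $t^{1/2}\cdot(1/t^{1/2})$. Hence every definable function on $\mathbb R^q$ is a single term.

Definable sets are globally subanalytic, so they form a polynomially bounded o-minimal structure. Call a set *thin* if it is nonempty, closed, definable and has empty interior. We use four standard facts [20]–[22].

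- **(F1)** Finitely many definable functions on $\mathbb R^q$ are continuous, with locally constant signs, outside some thin set.
- **(F2)** If a definable function $\mu>0$ on $(0,1/4]$ is bounded away from zero on compact subintervals, then $\mu(t)\ge t^a$ for some integer $a\ge1$.
- **(F3)** For a thin set $\Sigma$ there are a unit vector $v$ and an integer $K$ such that every line parallel to $v$ meets $\Sigma$ in at most $K$ points. This is the good directions lemma together with uniform finiteness.
- **(F4)** Within a fixed box, the points at distance at most $t$ from a thin set have volume $O(t)$.

## IV. Computational Complexity

Call a program with input $(y,\varepsilon)$ *fast* if there is a constant $C$ such that, at tolerance $\varepsilon^C$ and for every $y$,

- it halts within $C\log_2\log_2(1/\varepsilon)$ operations, and
- it evaluates model functions only inside at most $C$ runs of Algorithm 1, each with $\eta\ge\varepsilon^C$.

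All guarantees stated for a fast program hold at that tolerance. We first evaluate a definable map away from its singularities.

**Proposition 2.** *For every definable map $\kappa:\mathbb R^q\to\mathbb R^r$ there is a thin set $\Sigma$ with the following property. For each compact box $\mathcal K$, a fast program returns $\kappa(y)$ within $\varepsilon$ whenever $y\in\mathcal K$ and $\operatorname{dist}(y,\Sigma)\ge\varepsilon$.*

*Proof.* See Appendix C. ∎

Close to $\Sigma$ this program may return nonsense without warning. The next result removes the exception.

**Proposition 3.** *Let $\kappa:\mathbb R^q\to\mathbb R^r$ be definable and let $\mathcal K$ be a compact box.*

*(i) If $\kappa$ is scalar and $1$-Lipschitz, a fast program returns $\kappa(y)$ within $\varepsilon$ for every $y\in\mathcal K$.*

*(ii) In general, a fast program returns, for every $y\in\mathcal K$, a vector within $\varepsilon$ of $\kappa(y')$ for some $y'$ with $\|y'-y\|\le\varepsilon$.*

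*Proof.* Apply Proposition 2 on a box that contains all points within distance one of $\mathcal K$. Take $v$ and $K$ from (F3) for the resulting set $\Sigma$, and define

$$\mu(h)=\min_{y\in\mathcal K}\ \operatorname*{median}_{0\le i\le2K}\ \operatorname{dist}(y+ihv,\Sigma).$$

For $h>0$ at most $K$ of these $2K+1$ distances vanish. So $\mu$ is positive, continuous and definable, and (F2) gives $\mu(h)\ge h^a$.

Set $h=c\varepsilon$, where $c\le1/(2K+1)$ is a fixed power of two. Compute points $y_i$ within $h^a/4$ of $y+ihv$. At least $K+1$ of them satisfy

$$\operatorname{dist}(y_i,\Sigma)\ge\tfrac34h^a. \tag{5}$$

For (i), run the program of Proposition 2 at each $y_i$ with accuracy $h^{a+1}\le h^a/4$. At the points satisfying (5), the output is within $2Kh+h^a/2\le\varepsilon$ of $\kappa(y)$. These outputs are a majority, so the median of all outputs is also within $\varepsilon$ of $\kappa(y)$.

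For (ii), note that $\operatorname{dist}(\cdot,\Sigma)$ is definable and $1$-Lipschitz. Use (i) to estimate it at each $y_i$ within $h^{a+1}$, and let $y'$ be a point with the largest estimate. By (5),

$$\operatorname{dist}(y',\Sigma)\ge\tfrac34h^a-2h^{a+1}\ge h^{a+1}.$$

Proposition 2 therefore returns $\kappa(y')$ within $h^{a+1}\le\varepsilon$, and $\|y'-y\|\le\varepsilon$. Both constructions call a bounded number of fast programs with accuracies polynomial in $\varepsilon$, so they are fast. ∎

We now apply these results to MPC. As in tube MPC [24], we let the optimizer move the initial state slightly. Define $\kappa(y,\sigma)$ to be the lexicographically smallest minimizer of $J$ over

$$\{s\in\mathcal F:\|\bar x_1-y\|\le\sigma\}, \tag{6}$$

and set $\kappa(y,\sigma)=0$ if this compact set is empty. After affine changes of variables, the model functions on their boxes are restricted $\mathcal Q$-functions. Global optimality and lexicographic order are expressed with quantifiers, so $\kappa$ is definable. Let $\Sigma$ be the thin set that Proposition 2 assigns to $\kappa(\cdot,0)$.

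> **Algorithm 2.** Globally optimal prediction-correction MPC
>
> At each sample, with $x=x(k)$:
> 1. Estimate $\operatorname{dist}(x,\Sigma)$ within $\varepsilon/8$, using Proposition 3(i).
> 2. If the estimate is at least $\varepsilon/2$, obtain $\hat s$ by applying Proposition 2 to $\kappa(\cdot,0)$ at $x$, with accuracy $\varepsilon/4$.
> 3. Otherwise, obtain $\hat s$ by applying Proposition 3(ii) to $\kappa$ at $(x,\varepsilon/2)$, with accuracy $\varepsilon/8$.
> 4. Apply the first input of $\hat s$, projected onto $\mathcal B_u$.

**Theorem 2.** *Under Assumption 1 there is a constant $C$ such that, for every $\varepsilon$ and every $x\in\mathcal X$, Algorithm 2 computes an $\varepsilon$-solution of (2) in at most*

$$C\log_2\log_2(1/\varepsilon)$$

*operations, with at most $C$ registers and stored constants, at tolerance $\varepsilon^C$. Outside a set of states of volume at most $C\varepsilon$, the output is within $\varepsilon$ of a global minimizer at $x$ itself.*

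*Proof.* The algorithm consists of three fast programs whose texts do not depend on $\varepsilon$. This gives the bounds on operations, memory and tolerance.

If Step 2 is taken, then $\operatorname{dist}(x,\Sigma)\ge3\varepsilon/8$. So $\hat s$ is within $\varepsilon/4$ of $\kappa(x,0)\in\mathcal S(x)$. This step is taken whenever $\operatorname{dist}(x,\Sigma)\ge\varepsilon$, and by (F4) the remaining states have volume at most $C\varepsilon$.

If Step 3 is taken, then $\hat s$ is within $\varepsilon/8$ of $s'=\kappa(y',\sigma')$, where

$$\|y'-x\|\le\varepsilon/8,\qquad3\varepsilon/8\le\sigma'\le5\varepsilon/8.$$

The set (6) for $(y',\sigma')$ contains every admissible plan that starts at $x$. It is therefore nonempty, and $J(s')\le V(x)$. Let $x'$ be the initial state of $s'$, so that $\|x'-x\|\le3\varepsilon/4$. The same set contains every admissible plan that starts at $x'$. Hence $s'\in\mathcal S(x')$ and $V(x')=J(s')\le V(x)$. ∎

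The on-line work is thus a bounded number of prediction-correction runs, each with $\log_2\log_2(1/\varepsilon)+O(1)$ corrections. The seeds are stored, so the distance between consecutive states plays no role. Propositions 2 and 3 apply equally to other definable laws, such as those of min-max problems or of problems with finitely many discrete inputs.

If the problem is regular at almost every state, the new construction is needed only as a predictor, and its average cost does not depend on the accuracy.

**Corollary 1.** *Let Assumption 1 hold and let $\mathcal D\subset\mathcal X$ be a box. Suppose that, for almost every $x\in\mathcal D$, every global minimizer has no active inequality or box constraint and has an invertible matrix $\nabla^2_{zz}\mathcal L$. Then there is a predictor, in exact arithmetic, with the following two properties.*

*(i) For almost every $x\in\mathcal D$ and every $N$, applying $N$ corrections (3) to its output gives a primal-dual global solution at $x$ within $2^{-2^N}$.*

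*(ii) If $x$ has a bounded probability density on $\mathcal D$, the expected number of operations of the predictor is finite.*

*Proof.* Let $z^\star(x)$ consist of $\kappa(x,0)$ and its multipliers, which are unique. Fix $\varrho_0\le1/2$ so small that the model functions are analytic near their boxes enlarged by $\varrho_0$. Consider the radii $\varrho\in(0,\varrho_0]$ for which (3) is defined and

$$\|z^+-z^\star(x)\|\le\frac{\|z-z^\star(x)\|^2}{2\varrho}\qquad\text{whenever }\|z-z^\star(x)\|\le\varrho. \tag{7}$$

Let $\varrho(x)$ be half their supremum. Where the regularity hypothesis fails, set $z^\star$ and $\varrho$ to zero. Both maps are definable by Proposition 1(c), and $\varrho>0$ almost everywhere on $\mathcal D$.

Let $\Sigma'$ be a thin set containing $\partial\mathcal D$, the set from Proposition 2 for $z^\star$, and the set from (F1) for $\varrho$. Then $\varrho$ is positive and continuous on $\mathcal D\setminus\Sigma'$. By (F2), $\varrho(x)\ge\eta^a$ whenever $x\in\mathcal D$, $\eta\le1/4$ and $\operatorname{dist}(x,\Sigma')\ge\eta$.

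For $i=1,2,\dots$, estimate $\operatorname{dist}(x,\Sigma')$ within $\eta_i=2^{-2^i}$, and stop when the estimate exceeds $2\eta_i$. Then compute $z^\star(x)$ within $\eta_i^a\le\varrho(x)$ by Proposition 2. Iterating (7) proves (i). Round $i$ costs $O(i)$ operations, including the final evaluation. By (F4), the probability of continuing past it is $O(\eta_i)$. This proves (ii). ∎

We turn to the infinite horizon. Let $V_\infty(x)$ be the infimum of $\sum_{j\ge0}\ell(x_j,u_j)$ over the undisturbed trajectories from $x$ that remain in $\mathcal Z$.

**Assumption 2.** The origin is interior to $\mathcal Z$, $f(0,0)=0$, and the linearization of $f$ at the origin is stabilizable. Moreover, $\ell(0,0)=0$ and $\ell(x,u)\ge\alpha\|(x,u)\|^2$ on $\mathcal Z$ for some $\alpha>0$.

A finite infimum is attained, because $\mathcal Z^{\mathbb N}$ is compact and the cost is lower semicontinuous. For the next theorem we use exact arithmetic, allow arrays of registers, and count each evaluation of a first or second derivative of $f$ or $\ell$ as an operation.

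**Theorem 3.** *Let Assumptions 1 and 2 hold and fix $\bar V<\infty$. There is a program that, given $\varepsilon$ and any $x$ with $V_\infty(x)\le\bar V$, uses $O(\log(1/\varepsilon))$ operations and returns an input $\hat u$ with the following property. It is within $\varepsilon$ of the first input of a globally optimal infinite trajectory from a state $x'$, where $\|x'-x\|\le\varepsilon$ and $V_\infty(x')\le V_\infty(x)$. Outside a set of volume $O(\varepsilon)$ one can take $x'=x$.*

*Proof.* We first reduce to a finite horizon, as in constrained linear quadratic regulation [25]. Let $\mathcal B_f$ be a closed cube centered at the origin and contained in the ball of Lemma 2 in Appendix A.

An optimal trajectory of cost at most $\bar V$ has at most $\bar V/(\alpha t^2)$ states of norm at least $t$. Once it reaches a state of norm less than a small $t$, its remaining cost is at most $Ct^2$. All later states then have norm at most $t\sqrt{C/\alpha}$, and so lie in $\mathcal B_f$ if $t$ is small enough. Hence there is a fixed $H$ such that every such trajectory is in $\mathcal B_f$ after $H$ steps.

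Consider (2) with this horizon, with $\mathcal X_f=\mathcal B_f$ and with $\ell_H=V_\infty$. By Lemma 2 it satisfies Assumption 1. Every admissible plan extends to an infinite trajectory of equal cost, so $V\ge V_\infty$. By the previous paragraph, equality holds wherever $V_\infty\le\bar V$. An $\varepsilon$-solution at $x$ has $V_\infty(x')\le V(x')\le V(x)=V_\infty(x)\le\bar V$, so its plan $s'$ extends to an optimal infinite trajectory. Theorem 2 therefore gives the required accuracy.

It remains to pay for evaluating $\ell_H$. This is done only inside correctors, and a correction with parameter $\delta$ needs a bounded number of values, each accurate to $\delta^b$. By Lemma 2 these cost $O(\log(1/\delta))$ operations. Along a run of Algorithm 1, $\log(1/\delta)$ doubles at each correction and ends at $O(\log(1/\varepsilon))$. The costs form a geometric sum, and the number of runs is bounded. ∎

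## V. Input to State Stability

By Theorem 2, Algorithm 2 behaves like exact MPC with measurement and actuation errors of at most $\varepsilon$. Exact MPC can itself lack robustness when its value function is discontinuous [27]. We therefore require continuity of $V$, though not of the control law, together with the usual terminal conditions [2].

**Assumption 3.** We have $V(0)=0$, $\ell_H\ge0$ on $\mathcal X_f$, and $\ell(x,u)\ge\alpha_1(\|x\|)$ on $\mathcal Z$ for some $\alpha_1\in\mathcal K_\infty$. For every $x\in\mathcal X_f$ there is an input $u$ with $(x,u)\in\mathcal Z$, $f(x,u)\in\mathcal X_f$ and

$$\ell_H(f(x,u))+\ell(x,u)\le\ell_H(x).$$

**Proposition 4.** *Let Assumptions 1 and 3 hold. Suppose that $V:\mathcal X\to\mathbb R$ is continuous at every point of a compact set $\mathcal D\subset\mathcal X$ containing the origin. Then there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$, independent of $\varepsilon$, such that the closed loop of (1) and Algorithm 2 satisfies*

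$$\|x(k)\|\le\beta(\|x(0)\|,k)+\gamma\Big(\varepsilon+\max_{j<k}\|d(j)\|\Big)$$

*for as long as it remains in $\mathcal D$.*

*Proof.* Since $V$ is bounded and $\mathcal D$ is compact, there is $\omega\in\mathcal K_\infty$ with $|V(x)-V(y)|\le\omega(\|x-y\|)$ for all $x\in\mathcal D$ and $y\in\mathcal X$. In particular, $\alpha_1(\|x\|)\le V(x)\le\omega(\|x\|)$ on $\mathcal D$.

Let $x'$ and $s'$ be as in Definition 1 at time $k$, and let $u'$ be the first input of $s'$. Shifting $s'$ and appending the input from Assumption 3 shows that $y=f(x',u')$ lies in $\mathcal X$ and that

$$V(y)\le V(x')-\ell(x',u')\le V(x(k))-\alpha_1(\|x'\|).$$

Also $\|x(k+1)-y\|\le C\varepsilon+\|d(k)\|$. Using $\omega$ and the uniform continuity of $\alpha_1$ on bounded sets, we find $\omega_1\in\mathcal K$ such that

$$V(x(k+1))\le V(x(k))-\alpha_1(\|x(k)\|)+\omega_1(\varepsilon+\|d(k)\|).$$

Thus $V$ is an input to state Lyapunov function along the trajectory, and the comparison argument of [28] gives the estimate. ∎

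## VI. Examples

We close with two examples that mark the limits of Theorem 2. Both have $n=p=H=1$, $f(x,u)=x$, $\ell_H=0$, $\mathcal B_f=\mathcal B_x$, and no constraints other than the boxes.

### A. The order is optimal

The first example restates the classical lower bound for computing roots [14]. We include a short proof for our model of computation.

**Proposition 5.** *For $\ell(x,u)=(u^2-x)^2$ on $[1,4]\times[1/2,3]$, every program that returns $\varepsilon$-solutions at all states in exact arithmetic needs $\Omega(\log\log(1/\varepsilon))$ operations in the worst case.*

*Proof.* The returned input approximates $\sqrt x$ within $2\varepsilon$. Fix $\varepsilon$, replace model evaluations by arithmetic, and let $T$ bound the number of operations. There are at most $2^T$ execution paths. Along each of them, the registers hold rational functions of $x$ of degree at most $D=2^T$. So there is an interval $I\subset[1,2]$, of length $\lambda\ge2^{-CT}$, on which the output at $x=t^2$ is one rational function $P(t^2)/Q(t^2)$.

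The polynomial $S(t)=P(t^2)-tQ(t^2)$ has degree at most $2D+1$. With $M=\max_I|Q(t^2)|>0$, we have $|S|\le2\varepsilon M$ on $I$. Chebyshev's growth bound gives $|S|\le2\varepsilon M(16/\lambda)^{2D+1}$ on $[-2,2]$. Since $S(-t)-S(t)=2tQ(t^2)$, it follows that

$$1\le2\varepsilon(16/\lambda)^{2D+1}.$$

Hence $\log\log(1/\varepsilon)=O(T)$. ∎

### B. Smoothness is not enough

**Proposition 6.** *There is a $C^\infty$ stage cost on $[0,1]^2$ with the following property. For no program and no integer $c$ does the program return $\varepsilon$-solutions, for all $\varepsilon$ and all states, within $T=(\log_2(1/\varepsilon))^c$ operations at tolerance $2^{-T}$.*

*Proof.* For each $k\ge1$, divide the strip $2^{-k}\le x\le2^{1-k}$ into $M=2^k$ equal columns. Divide each column into $M$ equal cells along $u$, and choose one cell in each column independently and uniformly. In the interior of each chosen cell place a rescaled copy of a fixed smooth well, with value $-2^{-k^2}$ at the center. Set $\ell=0$ elsewhere. Derivatives of order $m$ on strip $k$ are $O(4^{km}2^{-k^2})$, so $\ell$ is $C^\infty$.

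Take $\varepsilon=2^{-k^2-k}$ with $k$ large, and let $x$ be the center of a column of strip $k$. An $\varepsilon$-solution has $\ell(x,\hat u)\le-2^{-k^2}+C\varepsilon<0$, so $(x,\hat u)$ lies in the chosen cell.

Fix $c$ and the text of a program. Consider the execution in which constants are rounded to multiples of $2^{-T}$, overflowing constants and undefined results are replaced by zero, and everything else is exact. There are only $2^{O(T)}$ possible lists of rounded constants.

For one such list, run the program repeatedly, each time at the center of a column of strip $k$ that no earlier run has used or queried. A run touches at most $T+1$ columns, so $\lfloor M/(T+1)\rfloor$ runs are possible. Given the earlier runs, each succeeds with probability at most $(T+1)/M\le1/2$, because one of its queries or its output must hit a uniformly chosen cell. The probability that some list of constants succeeds on the whole strip is therefore at most

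$$2^{O(T)}\,2^{-\lfloor M/(T+1)\rfloor}.$$

This tends to zero, since $T$ is polynomial in $k$ and $M=2^k$. There are countably many texts and integers $c$, so almost every choice of cells defeats all of them. ∎

## VII. Conclusion

For analytic problems on compact domains, the doubly logarithmic cost of prediction-correction MPC does not depend on regularity or on slow dynamics, and it is attainable for the global minimizer up to a backward error of $\varepsilon$. One finite collection of seeds and correctors serves all feasible states and all accuracies. Under standard conditions at the equilibrium, the construction extends to the infinite horizon at logarithmic cost. What remains open is quantitative: how large the collection must be for structured classes of plants, and when it can be computed off line.

## Appendix

### A. Auxiliary Lemmas

**Lemma 1.** *Let $w$ be correctable at $y_0$ and fix $A,a\ge1$. There are an exponent $b'$ and a loop-free program with input $(y',\hat w,\delta)$ such that the following holds for $y$ near $y_0$ and for small powers of two $\delta$. If $\|y'-y\|\le A\delta$ and $\|\hat w-w(y)\|\le A\delta$, then the program returns $w(y')$ within $\delta^a$, at tolerance $\delta^{b'}$.*

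*Proof.* Since $w$ is locally Lipschitz, $\|\hat w-w(y')\|\le A'\delta$ for a fixed power of two $A'\ge1$. Choose $j$ with $2^j\ge2a$, and apply the corrector $j$ times at $y'$, starting with parameter $A'\delta$. The final error is at most $(A'\delta)^{2^j}$, which is at most $\delta^a$ when $\delta\le(A')^{-2}$. All parameters used are at least $\delta^{2^j}$, so a fixed $b'$ suffices. ∎

We call this procedure *probing $w$ at $y'$*.

The next lemma concerns the tail of the infinite horizon problem. Local analyticity of the value function is classical; see [26] for continuous time. We give a proof because we also need the cost of evaluating it.

**Lemma 2.** *Under Assumptions 1 and 2 there is $r>0$ such that, on $\|x\|<r$, the function $V_\infty$ is analytic and satisfies $V_\infty(x)\le C\|x\|^2$. In the setting of Theorem 3, it can be evaluated there within any $\delta\le1/2$ in $O(\log(1/\delta))$ operations.*

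*Proof.* For $h\in\mathbb N\cup\{\infty\}$, let $z=(x_j,u_j,\lambda_j)_{0\le j<h}$ carry the $\ell_2$ norm, and set

$$\mathcal L_h(x,z)=\sum_{0\le j<h}\ell(x_j,u_j)+\lambda_0^\top(x_0-x)+\sum_{1\le j<h}\lambda_j^\top\big(x_j-f(x_{j-1},u_{j-1})\big).$$

*Small stationary points.* At $z=0$ the Hessian of the cost lies between $2\alpha I$ and $CI$. The constraint Jacobian is bounded and has a right inverse bounded uniformly in $h$, obtained by taking $u_j=Fx_j$ with a stabilizing gain $F$. By the Schur complement formula, $\|\nabla^2_{zz}\mathcal L_h(x,0)^{-1}\|\le C$ uniformly in $h$. This Hessian does not depend on $x$, and it is Lipschitz in $z$ on a fixed ball, also uniformly in $h$.

The inverse function theorem gives a ball $\mathcal N$ around $z=0$, with radius independent of $h$, that contains exactly one stationary point $z_h(x)$ for each small $x$. Moreover, for $z\in\mathcal N$,

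$$\|z_h(x)\|\le C\|x\|,\qquad\|z-z_h(x)\|\le C\|\nabla_z\mathcal L_h(x,z)\|, \tag{8}$$

and a Newton step from $z$ ends within $C_1\|z-z_h(x)\|^2$ of $z_h(x)$. The cost and $\nabla_z\mathcal L_\infty$ extend holomorphically to a complex ball. So $z_\infty(x)$ and its cost are analytic in $x$.

*Optimality.* For small $x$, the trajectory of $z_\infty(x)$ lies in $\mathcal Z$, so $V_\infty(x)\le C\|x\|^2$. Any optimal trajectory therefore has norm $O(\|x\|)$ and stays in the interior of $\mathcal Z$. Its constraint Jacobian still has a bounded right inverse, so it has multipliers of norm $O(\|x\|)$. By uniqueness in $\mathcal N$, it is the trajectory of $z_\infty(x)$. Hence $V_\infty$ is analytic near the origin.

*Truncation.* Reduce $r$ so that these conclusions apply at every state of $z_\infty(x)$ when $\|x\|<r$. Along this trajectory,

$$V_\infty(x_{j+1})=V_\infty(x_j)-\ell(x_j,u_j)\le(1-\alpha/C)V_\infty(x_j).$$

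The tail from stage $j$ equals $z_\infty(x_j)$, so its norm is at most $C\rho^j\|x\|$ for some $\rho<1$. The first $h$ stages of $z_\infty(x)$ satisfy the stationarity equations of $\mathcal L_h$, except for one missing term proportional to $\lambda_h$. Padding finite sequences with zeros, we obtain from (8)

$$\|z_h(x)-z_\infty(x)\|\le C\rho^h\|x\|. \tag{9}$$

*Evaluation.* Set $h_i=2^ih_0$ and $z^0=0$. Obtain $z^{i+1}$ by one Newton step for $\mathcal L_{h_{i+1}}$ from $z^i$, padded with zeros. Choose $c\le1/(8C_1)$ such that $\mathcal N$ contains the closed ball of radius $c$. Then choose $h_0$ large and $r$ small, so that $\|z_\infty(x)\|\le c/2$ and the right side of (9) at $h=h_i$ is at most $\frac c2\,2^{-2^i}$.

If $\|z^i-z_\infty(x)\|\le c\,2^{-2^i}$, then $z^i\in\mathcal N$ and

$$\|z^{i+1}-z_\infty(x)\|\le C_1\big(2c\,2^{-2^i}\big)^2+\tfrac c2\,2^{-2^{i+1}}\le c\,2^{-2^{i+1}}.$$

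So this bound holds for all $i$. The cost is Lipschitz on $\mathcal N$, so the cost of $z^i$ is within $\delta$ of $V_\infty(x)$ for some $i$ with $2^i=O(\log(1/\delta))$. Each Newton system has fixed bandwidth and is solved by pivoted elimination in $O(h_i)$ operations. Summing over $i$ proves the claim. ∎

### B. Proof of Proposition 1

In each case we give a map containing the required function, and a loop-free program that turns an estimate with error $\delta$ into one with error $O(\delta^3)$. This implies (4) for small $\delta$. All probes have accuracy $\delta^7$, and the tolerance is at most $\delta^7$ and small enough for Lemma 1. Finitely many correctable maps can be stacked into one, by probing each of them.

*(a)* Evaluate the function directly.

*(b)* Let the components of $\psi$ belong to a map $w_1$ that is correctable at $y_0$. Let $\phi$ be a component of a map $w_2$ that is correctable at $\psi(y_0)$. We correct $(w_1,w_2\circ\psi)$. Probing $w_1$ at $y$ gives $\hat v$ within $\delta^7$ of $\psi(y)$. The given estimate of $w_2(\psi(y))$ then allows us to probe $w_2$ at $\hat v$. The total error is $O(\delta^7)$.

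*(c)* Let $\phi$ be a component of $w$. We correct $(w,\partial_i\phi)$. Probe $w$ at $y$ and at $y+\delta^3e_i$, and form the difference quotient of $\phi$. The truncation error is $O(\delta^3)$. Probing and rounding contribute $O(\delta^4)$.

*(d)* The quotient $\psi$ is analytic. Let $\phi$ be a component of $w$. We correct $(w,\psi)$. Set $y'=y\pm\delta^3e_i$, with the plus sign exactly when the computed value of $y_i-c$ is nonnegative. Then $|y_i'-c|\ge\delta^3/2$, even after rounding. Probe $w$ at $y$ and at $y'$. The computed quotient $\phi(y')/(y_i'-c)$ equals $\psi(y')+O(\delta^4)$, which is $\psi(y)+O(\delta^3)$.

*(e)* Let $\phi$ have an invertible Jacobian at $v_0$, and let $\chi$ be its local inverse. By (c), some map $w$ that is correctable at $v_0$ contains all entries of $\phi$ and $D\phi$. We correct $(\chi,w\circ\chi)$. Starting from the estimate of $\chi(y)$, take two Newton steps

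$$v\leftarrow v-D\phi(v)^{-1}(\phi(v)-y).$$

The iterates stay within $O(\delta)$ of $\chi(y)$, so $\phi(v)$ and $D\phi(v)$ can be obtained by probing. The determinant is bounded away from zero, so Cramer's rule introduces an error of $O(\delta^7)$. After the two steps, $\|v-\chi(y)\|=O(\delta^4)$. A last probe at $v$ gives $w(\chi(y))$ with error $O(\delta^4)$. ∎

### C. Proof of Proposition 2

By Theorem 1, each component of $\kappa$ is a term. Let $\mathcal T$ be the finite set consisting of all their subterms, together with $t-1$ and $t+1$ for every argument $t$ of a restricted function. Apply (F1) to $\mathcal T$ to obtain $\Sigma$.

*A gap estimate.* Outside $\Sigma$, the function

$$y\mapsto\min\Big(\{1\}\cup\big\{|t(y)|,\ |t(y)|^{-1}:t\in\mathcal T,\ t(y)\ne0\big\}\Big)$$

is positive and continuous. Let $\mu(\varepsilon)$ be its minimum on the compact set $\{y\in\mathcal K:\operatorname{dist}(y,\Sigma)\ge\varepsilon\}$, with $\mu=1$ if that set is empty. Then $\mu$ is positive, nondecreasing and definable. By (F2) there is an integer $a\ge1$ such that, with $\theta=\varepsilon^a\le1/4$, every $y$ in this set satisfies

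$$t(y)=0\quad\text{or}\quad\theta\le|t(y)|\le1/\theta,\qquad t\in\mathcal T. \tag{10}$$

In particular, an estimate of $t(y)$ within $\theta/4$ determines its sign exactly, including whether it is zero.

*Evaluation.* We show by induction on subterms that, for every fixed $j$, a fast program computes $t(y)$ within $\theta^j$ at these points. Since $\theta\le1/4$, constant factors can be absorbed by raising exponents.

Variables and constants are read directly. For a sum or a product, (10) bounds the amplification of errors by $O(1/\theta)$, so it suffices to compute the arguments with a larger exponent.

For a reciprocal, first decide whether the argument is zero. If it is, return zero. Otherwise divide. By (10), errors are amplified by $O(\theta^{-2})$.

For a restricted function $\phi(t_1,\dots,t_q)$, the signs of the $t_i\pm1$ decide whether the exact argument lies in the closed cube. If it does not, return zero. If it does, a sufficiently accurate computed argument lies in the neighborhood on which Algorithm 1 is valid and $\phi$ is Lipschitz. One run with $\eta=\theta^{j+1}$ then suffices.

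For a root $t^{1/m}$ with $m\ge2$, return zero if $t(y)\le0$. Otherwise compute an accurate estimate $\hat t\in[\theta/2,2/\theta]$. On this interval the root amplifies errors by $O(1/\theta)$. The largest power of two $P$ with $P^m\le\hat t$ has the form $P=\theta\,2^e$, where $0\le e\le2\log_2(1/\theta)$.

We find $e$ by a greedy search over the Fibonacci numbers $F_i$. The pair $(2^{F_i},2^{F_{i+1}})$ moves up one index with one multiplication and down one index with one division, both exact. Move up until $2^{F_i}>\theta^{-2}$. Then start from $P=\theta$ and move down, replacing $P$ by $P\,2^{F_i}$ whenever $(P\,2^{F_i})^m\le\hat t$. This takes $O(\log\log(1/\theta))$ operations and a fixed number of registers. Finally,

$$\hat t^{1/m}=P\,(\hat t/P^m)^{1/m},\qquad\hat t/P^m\in[1,2^m].$$

By Proposition 1(e), the $m$-th root belongs to $\mathcal Q$ near $[1,2^m]$, so one run of Algorithm 1 completes this case.

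The set $\mathcal T$ is fixed, so all required accuracies and all magnitudes are bounded by fixed powers of $\varepsilon$ and $1/\varepsilon$. Every loop is controlled by exact powers of two and has length $O(\log\log(1/\varepsilon))$, whether or not (10) holds at the input. The program is therefore fast. ∎
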